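# A short proof of global exponential stability in the density control of planar robotic swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinigaglia, Manzoni, Braghin and Berman steer a robotic swarm with a static velocity field computed from an optimal control problem (OCP). Their main theorem states that the resulting equilibrium density is globally asymptotically stable. We give a short proof of a stronger statement. On a bounded, connected Lipschitz domain in the plane with no-flux boundary conditions, every static velocity field in $L^4$ has a unique equilibrium of unit mass. This equilibrium is positive almost everywhere and exponentially stable in $L^2$ among all states of unit mass, with explicit constants. The proof uses one functional, which does not involve the equilibrium, and the inequalities of Poincaré, Gagliardo–Nirenberg and Jensen. It needs no spectral theory, maximum principle, Harnack inequality or compact embedding. We also deduce that the gradient-regularized static OCP has a bounded optimal control.

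## I. Introduction

A large swarm of noisy, non-interacting robots can be described by a probability density that solves an advection-diffusion equation, with the velocity field of the robots as the control. A field that depends only on position is attractive because the robots can follow it without communicating. Such a field is useful only if the swarm approaches the intended density from whatever distribution it starts in.

Sinigaglia, Manzoni, Braghin and Berman [1] select a field in $H^1(\Omega)^2\cap L^\infty(\Omega)^2$ through a static optimal control problem (OCP). Their main result, [1, Theorem 3], is that the optimal equilibrium is globally asymptotically stable among states of unit mass, with distance measured in $L^2$. Their argument invokes the elliptic theory of Droniou and Vázquez [2] to conclude that the bilinear form of the equation is positive on zero-mean functions. This positivity fails for some admissible fields (Remark 1), so another argument is needed. Our numbering and comments refer to the arXiv version of [1]; we have not examined the proofs in the journal version.

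Convergence results of this type are known, and there are three established routes to them.

- The spectral route shows that the semigroup is positive, irreducible and compact, and then applies Krein–Rutman theory; see [3].
- The relative entropy route [4], [5] differentiates $\int(q-\bar q)^2/\bar q$, where $\bar q$ is the equilibrium; see [6] for a recent weighted argument with $L^p$ drifts. The computation is short, but a positive $\bar q$ must be constructed first. To get decay in the unweighted norm, one also bounds $\bar q$ above and below, which for rough fields and domains is a matter of De Giorgi–Moser theory.
- The contraction route uses a Doeblin–Harris lower bound on solutions [3], or maximum principle estimates for the adjoint equation. The latter cover time-dependent drifts on the torus [7] and confining drifts in the whole space [8].

We give a proof that needs none of these inputs. For the difference $w$ of two solutions of equal mass, we differentiate

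$$
\mathcal V(w)=\log\|w\|_{L^2(\Omega)}+\int_\Omega\big(|w|-\log(1+|w|)\big)\,d\Omega .
$$

Advection raises each of the two terms at a rate that is bounded independently of $w$. By Jensen's inequality, diffusion lowers their sum at a rate at least of order $\log(1+\|w\|_{L^2})$. Hence large differences are halved in bounded time. By linearity, all differences are. The equilibrium then comes from the contraction principle.

The individual devices are classical. The test function $w/(1+|w|)$ and the logarithmic estimate it yields come from the theory of noncoercive equations; see Droniou [9], Boccardo [10] and, in the parabolic case, Boccardo, Orsina and Porretta [11]. Logarithmic functionals for parabolic equations go back to Nash [12]. Jensen's inequality with weight $w^2$ is the usual way of passing from a Sobolev inequality to a logarithmic one [13, Ch. 6]. Our contribution is to combine these devices in $\mathcal V$ and Proposition 2, a combination we have not found in the literature.

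Section II-A sets up the problem and proves two estimates, and Section II-B derives the stability theorem from them. Section II-C, which the stability proof does not use, obtains the existence of optimal controls from the same estimates. Section III concludes. The dynamic OCP and the finite-element results of [1] are not treated.

## II. The Optimal Control Problem

Let $\Omega\subset\mathbb R^2$ be bounded, open and connected, with Lipschitz boundary. This is the standard setting for the Sobolev inequalities used in [1], and it allows obstacles. Given $\mu>0$ and a velocity field $\mathbf u$, the density solves

$$
\begin{aligned}
\partial_t q+\nabla\cdot(-\mu\nabla q+\mathbf u q)&=0 &&\text{in }\Omega,\\
(-\mu\nabla q+\mathbf u q)\cdot\mathbf n&=0 &&\text{on }\partial\Omega .
\end{aligned}\tag{1}
$$

Following [1], we set $\mathcal M_c=\{v\in H^1(\Omega):\int_\Omega v\,d\Omega=c\}$ and

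$$
a(q,v;\mathbf u)=\int_\Omega(\mu\nabla q-q\,\mathbf u)\cdot\nabla v\,d\Omega .
$$

An *equilibrium* of a static field $\mathbf u$ is a function $\bar q\in\mathcal M_1$ with $a(\bar q,v;\mathbf u)=0$ for all $v\in H^1(\Omega)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and omit the index when $p=2$. For a target $z\in L^2(\Omega)$ and weights $\alpha,\beta>0$, $\beta_g\ge0$, the static OCP is to minimize

$$
J=\frac\alpha2\|\bar q-z\|^2+\frac\beta2\|\mathbf u\|^2+\frac{\beta_g}2\|\nabla\mathbf u\|^2 \tag{2}
$$

over controls $\mathbf u\in\mathcal U=H^1(\Omega)^2\cap L^\infty(\Omega)^2$ and their equilibria $\bar q$. We will prove stability for every field in the larger space $L^4(\Omega)^2$, whether or not it is optimal.

### A. Analysis and functional setting

We use the Poincaré and Gagliardo–Nirenberg inequalities. With $v_\Omega$ the mean of $v$, there are constants $C_p,C_i>0$, depending only on $\Omega$, such that

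$$
\|v-v_\Omega\|\le C_p\|\nabla v\|\qquad\forall v\in H^1(\Omega),\tag{3}
$$

$$
\|v\|_4^2\le C_i\|v\|\,\|\nabla v\|\qquad\forall v\in\mathcal M_0 .\tag{4}
$$

We also use the standard notion of weak solution. Let $\mathbf u(\mathbf x,t)$ be measurable, with $\|\mathbf u(t)\|_4\le U$ for a.e. $t$. Applying (4) to $v-v_\Omega$ gives $\|v\|_4^2\le C\|v\|\|v\|_{H^1}$ on all of $H^1(\Omega)$. By the inequalities of Hölder and Young, $a$ is then bounded on $H^1(\Omega)$ and satisfies $a(v,v;\mathbf u)\ge\frac\mu2\|v\|_{H^1}^2-C\|v\|^2$, uniformly in $t$.

Under these two conditions, Lions' theorem [14, Theorem 10.9] gives, for each $q_0\in L^2(\Omega)$ and $T>0$, a unique

$$
q\in\mathcal Y=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)
$$

with $q(0)=q_0$ and $\langle\partial_tq,v\rangle+a(q,v;\mathbf u)=0$ for a.e. $t$ and all $v\in H^1(\Omega)$. The space $\mathcal Y$ embeds continuously in $C([0,T];L^2(\Omega))$ and contains $C^1([0,T];H^1(\Omega))$ as a dense subspace [15, Ch. XVIII].

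Taking $v=1$ shows that mass is conserved. More generally, if $\psi\in C^2(\mathbb R)$ has bounded second derivative, then $\int_\Omega\psi(q)\,d\Omega$ is absolutely continuous in time and

$$
\frac{d}{dt}\int_\Omega\psi(q)\,d\Omega=\langle\partial_tq,\psi'(q)\rangle=-a(q,\psi'(q);\mathbf u).\tag{5}
$$

Indeed, the first equality, integrated in time, holds for $C^1$ approximations $q_n\to q$ in $\mathcal Y$. It passes to the limit because $\psi'(q_n)$ converges to $\psi'(q)$ in $L^2(0,T;L^2)$ and is bounded, hence weakly convergent, in $L^2(0,T;H^1)$.

The proof uses the two scalar functions

$$
\phi(s)=|s|-\log(1+|s|),\qquad g(s)=\operatorname{sgn}(s)\log(1+|s|),
$$

where $\operatorname{sgn}0=0$. They satisfy

$$
0\le\phi(s)\le|s|,\qquad g'(s)=\frac1{1+|s|},\qquad\phi'(s)=\frac{s}{1+|s|},\qquad\phi''=(g')^2 .
$$

The first estimate below is the usual weak coercivity bound, as in [1, Proposition 1]. The second is the logarithmic estimate of [9]–[11].

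**Proposition 1 (Two test functions).** *If $\|\mathbf u\|_4\le U$, then for all $w\in\mathcal M_0$ and $v\in H^1(\Omega)$,*

$$
a(w,w;\mathbf u)\ge\frac\mu2\|\nabla w\|^2-\frac{C_i^2U^4}{\mu^3}\|w\|^2,\tag{6}
$$

$$
a(v,\phi'(v);\mathbf u)\ge\frac\mu2\|\nabla g(v)\|^2-\frac{|\Omega|^{1/2}U^2}{2\mu}.\tag{7}
$$

*Proof.* Hölder's inequality, (4) and Young's inequality give

$$
\int_\Omega w\,\mathbf u\cdot\nabla w\,d\Omega
\le UC_i^{1/2}\|w\|^{1/2}\|\nabla w\|^{3/2}
\le\frac\mu2\|\nabla w\|^2+\frac{C_i^2U^4}{\mu^3}\|w\|^2,
$$

which is (6). Since $\phi''=(g')^2$,

$$
\begin{aligned}
a(v,\phi'(v);\mathbf u)&=\mu\|\nabla g(v)\|^2-\int_\Omega\frac{v}{1+|v|}\,\mathbf u\cdot\nabla g(v)\,d\Omega\\
&\ge\frac\mu2\|\nabla g(v)\|^2-\frac{\|\mathbf u\|^2}{2\mu}.
\end{aligned}
$$

As $\|\mathbf u\|^2\le|\Omega|^{1/2}U^2$, this gives (7). $\square$

The key point is that the two gradient terms together control the size of a zero-mean function.

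**Proposition 2 (A logarithmic inequality).** *For every nonzero $w\in\mathcal M_0$,*

$$
\log\big(1+C_i\|\nabla w\|\big)\le C_iC_p\,\frac{\|\nabla w\|}{\|w\|}\,\|\nabla g(w)\| .\tag{8}
$$

*Proof.* The function $h(s)=\int_0^1(1+\theta s)^{-1}d\theta$, equal to $\log(1+s)/s$ for $s>0$, is convex and decreasing on $[0,\infty)$. By the Cauchy–Schwarz inequality and (4), the mean of $|w|$ under the probability measure $w^2\,d\Omega/\|w\|^2$ satisfies

$$
\frac1{\|w\|^2}\int_\Omega|w|^3\,d\Omega\le\frac{\|w\|_4^2}{\|w\|}\le C_i\|\nabla w\| .
$$

Note that $w^2h(|w|)=w\,g(w)$. Jensen's inequality, the condition $\int_\Omega w\,d\Omega=0$ and (3) therefore yield

$$
\begin{aligned}
\|w\|^2\,h\big(C_i\|\nabla w\|\big)&\le\int_\Omega w\,g(w)\,d\Omega\\
&=\int_\Omega w\,\big(g(w)-g(w)_\Omega\big)\,d\Omega\le C_p\|w\|\,\|\nabla g(w)\| .
\end{aligned}
$$

Multiplying by $C_i\|\nabla w\|/\|w\|^2$ gives (8). $\square$

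### B. Global stability

We fix three constants, which depend only on $\Omega$, $\mu$ and $U$:

$$
K=\frac{C_i^2U^4}{\mu^3}+\frac{|\Omega|^{1/2}U^2}{2\mu},\qquad
R=\frac{C_p}{C_i}\exp\Big(\frac{C_iC_p(K+1)}{\mu}\Big),\qquad
\tau=\log2+2R|\Omega|^{1/2}.
$$

For nonzero $w\in\mathcal M_0$, put

$$
\mathcal D(w)=\frac{\|\nabla w\|^2}{\|w\|^2}+\|\nabla g(w)\|^2 .
$$

Dividing (6) by $\|w\|^2$ and adding (7), we get

$$
a\Big(w,\frac{w}{\|w\|^2}+\phi'(w);\mathbf u\Big)\ge\frac\mu2\mathcal D(w)-K.\tag{9}
$$

The inequality $x^2+y^2\ge2xy$, followed by (8) and (3), gives

$$
\frac\mu2\mathcal D(w)\ge\frac{\mu}{C_iC_p}\log\Big(1+\frac{C_i}{C_p}\|w\|\Big)\ge K+1
\qquad\text{if }\|w\|\ge R.\tag{10}
$$

**Theorem 1 (Decay of zero-mean solutions).** *Let $\mathbf u(\mathbf x,t)$ be measurable, with $\|\mathbf u(t)\|_4\le U$ for a.e. $t>0$. If $w_0\in L^2(\Omega)$ has zero mean, the weak solution $w$ of (1) starting from $w_0$ satisfies*

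$$
\|w(t)\|\le e^{\tau}\,2^{-t/\tau}\,\|w_0\|\qquad\forall t\ge0 .
$$

*Proof.* Let $\mathcal V(w)=\log\|w\|+\int_\Omega\phi(w)\,d\Omega$. By conservation of mass, $w(t)\in\mathcal M_0$ for a.e. $t$. On any time interval where $\|w\|\ge R$, we apply (5) with $\psi(s)=s^2/2$ and with $\psi=\phi$. Together with (9) and (10), this gives

$$
\frac{d}{dt}\mathcal V(w)=-a\Big(w,\frac{w}{\|w\|^2}+\phi'(w);\mathbf u\Big)\le-1 .
$$

Take a time $t_0$ with $w(t_0)\ne0$. Since (1) is linear, we may rescale $w$ so that $\|w(t_0)\|=2R$. Then $\mathcal V(w(t_0))\le\log R+\tau$, because $\phi(s)\le|s|$. For as long as the norm stays at least $R$,

$$
\log R\le\log\|w(t)\|\le\mathcal V(w(t))\le\log R+\tau-(t-t_0).
$$

Hence the norm reaches $\frac12\|w(t_0)\|$ within time $\tau$, and until then it is at most $\frac12e^\tau\|w(t_0)\|$. Both statements are unaffected by the rescaling.

We may assume $w_0\neq0$. Starting from $t_0=0$ and repeating this step, we obtain increasing times $t_n\le n\tau$ such that $\|w(t_n)\|=2^{-n}\|w_0\|$ and

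$$
\|w(t)\|\le e^\tau2^{-n}\|w_0\|\le e^\tau2^{-t/\tau}\|w_0\|\qquad\text{for }t_{n-1}\le t\le t_n .
$$

If the $t_n$ have a finite limit, then $w$ vanishes at that time, and by uniqueness at all later times. So the bound holds for every $t\ge0$. $\square$

The main theorem now follows, together with the existence and positivity of the equilibrium.

**Theorem 2 (Existence, uniqueness and global exponential stability).** *Let $\mathbf u$ be a static field with $\|\mathbf u\|_4\le U$. It has exactly one equilibrium $\bar q=\bar q(\mathbf u)\in\mathcal M_1$, and $\bar q>0$ a.e. For every $q_0\in L^2(\Omega)$ of unit mass, the weak solution of (1) satisfies*

$$
\|q(t)-\bar q\|\le e^{\tau}\,2^{-t/\tau}\,\|q_0-\bar q\|\qquad\forall t\ge0 .\tag{11}
$$

*In particular, for every optimal control $\bar{\mathbf u}^\star\in\mathcal U$ of (2), the equilibrium $\bar q(\bar{\mathbf u}^\star)$ is globally asymptotically stable on $\mathcal M_1$ in the $L^2$ norm.*

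*Proof.* The solution operators $S(t)$ of (1) form a semigroup, and they preserve the closed set of functions of unit mass in $L^2(\Omega)$. By Theorem 1, $S(T)$ is a strict contraction of this set for large $T$, so it has a unique fixed point $\bar q$ there. Each $S(t)\bar q$ is also fixed by $S(T)$, and hence equals $\bar q$. Thus $\bar q$ is a time-independent weak solution, that is, an equilibrium. Every equilibrium is fixed by $S(T)$, which gives uniqueness. Theorem 1 applied to $q-\bar q$ gives (11).

For positivity, take $v=k\bar q$ in (7). The left-hand side is zero, so $\|\nabla g(k\bar q)\|$ is bounded independently of $k$. As $k\to\infty$, the functions $g(k\bar q)/\log k$ converge pointwise to $\operatorname{sgn}\bar q$. For $k\ge e$ they are dominated by $1+|\bar q|$, so they also converge in $L^2(\Omega)$. Their gradients tend to zero in $L^2$, so (3) shows that $\operatorname{sgn}\bar q$ is a.e. constant. Since $\bar q$ has unit mass, the constant is $1$. $\square$

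This completes the proof of [1, Theorem 3]. A static external drift $\mathbf b\in L^\infty(\Omega)^2$, as in the third test case of [1], is covered by replacing $\mathbf u$ with $\mathbf u+\mathbf b$.

**Remark 1 (The form is not positive on $\mathcal M_0$).** Take $\Omega=(0,\pi)^2$, $w=\cos x_1\in\mathcal M_0$ and $\mathbf u=(-\kappa\sin2x_1,0)$. This field is smooth and tangent to the boundary, and

$$
a(w,w;\mathbf u)=\frac{\pi^2}{4}(2\mu-\kappa),
$$

which is negative for $\kappa>2\mu$. Thus $\frac12\|q-\bar q\|^2$ is not a Lyapunov function for every admissible control. The argument in [1] relies on this functional and makes no use of optimality.

### C. Existence of optimal controls

The estimates (9) and (10) also control how the equilibrium depends on the field.

**Proposition 3 (Estimates for the control-to-state map).** *Let $L=2(K+1)(R+1)/\mu$. For static fields $\mathbf u,\mathbf u'$ of $L^4$ norm at most $U$,*

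$$
\big\|\nabla\big(\bar q(\mathbf u)-\bar q(\mathbf u')\big)\big\|\le L\,\|\bar q(\mathbf u')\,(\mathbf u-\mathbf u')\|,
\qquad
\|\nabla\bar q(\mathbf u)\|\le\frac{L\|\mathbf u\|}{|\Omega|}.\tag{12}
$$

*Consequently, $\mathbf u\mapsto\bar q(\mathbf u)\in H^1(\Omega)$ is bounded and Lipschitz on bounded subsets of $L^4(\Omega)^2$.*

*Proof.* Put $w=\bar q(\mathbf u)-\bar q(\mathbf u')\in\mathcal M_0$ and $\mathbf f=\bar q(\mathbf u')(\mathbf u-\mathbf u')$. Then

$$
a(w,v;\mathbf u)=\int_\Omega\mathbf f\cdot\nabla v\,d\Omega\qquad\forall v\in H^1(\Omega).
$$

To prove $\|\nabla w\|\le L\|\mathbf f\|$, we may assume $w\neq0$ and rescale the pair $(w,\mathbf f)$ so that $\|w\|=R$. Take $v=w/R^2+\phi'(w)$. Since $|\nabla\phi'(w)|\le|\nabla g(w)|$, we have $\|\nabla v\|\le(1+1/R)\mathcal D(w)^{1/2}$. By (10) and (9),

$$
\frac{\mu\,\mathcal D(w)}{2(K+1)}\le\frac\mu2\mathcal D(w)-K\le\Big(1+\frac1R\Big)\|\mathbf f\|\,\mathcal D(w)^{1/2}.
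$$

Hence $\|\nabla w\|\le R\,\mathcal D(w)^{1/2}\le L\|\mathbf f\|$. The second bound in (12) is the case $\mathbf u'=\mathbf 0$, for which $\bar q(\mathbf u')=1/|\Omega|$. The last assertion follows from (3), (4) and $\|\mathbf f\|\le\|\bar q(\mathbf u')\|_4\|\mathbf u-\mathbf u'\|_4$. $\square$

**Remark 2 (The constant must depend on $U$).** The second bound in (12) replaces the estimate $\|\nabla\bar q\|\le2\|\mathbf u\|_{H^1}/(\mu|\Omega|)$ of [1, Theorem 1], which can fail for large fields. On the unit square with $\mu=1$ and $\mathbf u=(\kappa,0)$, one has $\bar q=\kappa e^{\kappa x_1}/(e^\kappa-1)$. Then $\|\nabla\bar q\|^2=\frac12\kappa^3\coth(\kappa/2)$, which exceeds $4\kappa^2$ for $\kappa\ge8$.

We can now recover [1, Theorem 2]. The cost does not control the $L^\infty$ norm, so we first minimize over $H^1(\Omega)^2$. Stampacchia's truncation method [16] then shows that the minimizer is bounded.

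**Theorem 3 (Existence of optimal controls).** *If $\beta_g>0$, the cost (2) attains its minimum over $\mathcal U$.*

*Proof.* By Proposition 3, the tracking term $\frac\alpha2\|\bar q(\mathbf u)-z\|^2$ is Lipschitz on bounded subsets of $L^4(\Omega)^2$. A minimizing sequence in $H^1(\Omega)^2$ is bounded. By the Rellich–Kondrachov theorem, a subsequence converges weakly in $H^1$ and strongly in $L^4$. The tracking term converges along it, and the other two terms are weakly lower semicontinuous. The limit $\mathbf u$ therefore minimizes $J$ over $H^1(\Omega)^2$.

It remains to show that each component $u_j$ is bounded. For $k\ge0$, put

$$
A_k=\{|u_j|>k\},\qquad r_k=\operatorname{sgn}(u_j)\,(|u_j|-k)^+ .
$$

Below, $C$ and $c$ denote positive constants independent of $k$. Replacing $u_j$ by $u_j-r_k$ lowers the last two terms of (2) by a total of at least $\frac12\min(\beta,\beta_g)\|r_k\|_{H^1}^2$. It does not increase $\|\mathbf u\|_4$, so it raises the tracking term by at most $C\|r_k\|_4$. The embedding $H^1(\Omega)\subset L^{16}(\Omega)$, the minimality of $\mathbf u$ and Hölder's inequality give

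$$
\|r_k\|_{16}^2\le C\|r_k\|_{H^1}^2\le C\|r_k\|_4\le C|A_k|^{3/16}\|r_k\|_{16}.
$$

It follows that

$$
y(k):=\int_k^\infty|A_s|\,ds=\|r_k\|_1\le|A_k|^{15/16}\|r_k\|_{16}\le C|A_k|^{9/8}.
$$

Thus $y'(k)=-|A_k|\le-c\,y(k)^{8/9}$ for a.e. $k$, and $y^{1/9}$ decreases at rate at least $c/9$ while it is positive. So $y(k)=0$ for some finite $k$, which means that $|u_j|\le k$ a.e. $\square$

## III. Conclusions

The global stability theorem of [1] follows from two test functions, Jensen's inequality and the linearity of the equation. On a bounded, connected Lipschitz domain in the plane, this argument gives exponential convergence in $L^2$ for every static field in $L^4$. It also yields the existence, uniqueness and positivity of the equilibrium. For time-dependent fields bounded in $L^4$, it shows that any two solutions of equal mass approach each other exponentially.

The constants are explicit, but we do not claim that they are sharp. The argument does not transfer directly to the Galerkin scheme of [1], because $\phi'(w)$ need not lie in the finite-element space. A discrete counterpart of (7) would be the natural next step.
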